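# Exact integer programming from Barvinok's formula, and Gomory relaxations in variable dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the integer program $\mathbf P\to\max\{c'x\,|\,Ax\le b;\ x\in\mathbf Z^n\}$ with $A$ of rank $n$. The dual form of Barvinok's algorithm writes the generating function of its feasible set as a sum of $|I|$ rational terms. Lasserre read from these terms an upper bound on the optimal value, which is exact under a non-cancellation condition on $c$. We obtain the optimal value with no such condition: an explicit list of at most $16^n|I|^3$ points, read from the same terms, contains every vertex of the integer hull. If the formula is computed with the constraints moved to half-integer levels, which does not change $\mathbf P$, then $|I|^{O(\log n)}$ points suffice. Thus $\mathbf P$ is solved in time quasi-polynomial in the length of that formula, with $n$ part of the input. We also solve a Gomory relaxation in time polynomial in the length of its own formula, and $\mathbf P$ in time polynomial in the total length of the formulas of all bases of $A$.

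**Keywords:** Integer programming; generating functions; integer hull; Gomory relaxations.

## 1 Introduction

Let $A\in\mathbf Z^{m\times n}$ have rank $n\ge 2$, and let $b\in\mathbf Q^m$, $c\in\mathbf R^n$. We study the integer program

$$\mathbf P\to\quad p^*:=\max\{c'x\,|\,Ax\le b;\quad x\in\mathbf Z^n\}.\tag{1.1}$$

Lenstra [18] solved $\mathbf P$ in polynomial time for fixed $n$, and a recent preprint of Luo [19] reduces the dependence on $n$ to $2^{O(n)}$. Another approach starts from Barvinok's counting algorithm [4, 5], which encodes the integer points of $\Omega(b):=\{x\in\mathbf R^n\,|\,Ax\le b\}$ in the formula

$$f(z):=\sum_{x\in\Omega(b)\cap\mathbf Z^n}z^x=\sum_{i\in I}\epsilon_i\frac{z^{a_i}}{\prod_{k=1}^n(1-z^{b_{ik}})},\qquad\epsilon_i=\pm1.\tag{1.2}$$

For a polytope, the number of feasible points is obtained from (1.2) in time polynomial in the size of the formula, whatever the dimension. We ask how much work is needed to obtain $p^*$.

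Lasserre [17, Theorem 3.1] gave a first answer. Suppose that no $c'b_{ik}$ vanishes, and put $\Gamma_i:=\{k\,|\,c'b_{ik}>0\}$ and $v_i:=a_i-\sum_{k\in\Gamma_i}b_{ik}$. If $p^*$ is finite, then

$$p^*\le\rho^*:=\max_{i\in I}c'v_i,\tag{1.3}$$

with equality when the signs $\epsilon_i(-1)^{|\Gamma_i|}$ of the maximizing indices do not sum to zero. The case of cancellation was left to a further analysis.

Two remedies have been developed. The *digging* algorithm of De Loera et al. [10] expands the terms until a monomial survives. Its work depends on the gap $\rho^*-p^*$, and it has no polynomial guarantee even for fixed $n$. The other remedy is binary search, either on the polyhedron [5] or on the formula, through the Hadamard products of Barvinok and Woods [6]; see Hoşten and Sturmfels [14, Lemma 3.4]. This calls Barvinok's algorithm again at each step, and its polynomial bound requires fixed $n$.

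In this paper, (1.2) is produced by the dual form of Barvinok's algorithm, recalled in §2.2. Our results are the following.

- We replace the points $v_i$ by an explicit list of at most $16^n|I|^3$ points $a_i+\sum_k\mu_kb_{ik}$. The admissible vectors $\mu$ depend only on $n$ and $|I|$. For every $c$ with $p^*$ finite, the best feasible point of the list is optimal (Theorem 3.1).

- If the formula is computed with the constraints at half-integer levels, then $|I|^{O(\log n)}$ points suffice (Theorem 3.1). To our knowledge, this is the first way of extracting $p^*$ in time quasi-polynomial in the size of the formula when $n$ varies.

- In any dimension, we solve a Gomory relaxation in time polynomial in the size of its formula. The same holds for $\mathbf P$ when the formulas of all bases of $A$ are given and counted in the size (Theorem 4.1).

These bounds concern the passage from the formula to the optimum. As $|I|$ may be exponential in $n$, they do not improve the worst-case complexity of integer programming.

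Our proofs start from a classical observation: a vertex of the integer hull is not the midpoint of two other feasible points. It underlies Gomory's product inequality [12] and the bounds on vertices and supports in [1, 2, 7, 9]; see Bárány [3] for its volume form. Those bounds involve determinants or bit sizes, whereas ours involve the number of terms of (1.2). For fixed $n$, lists of rounded candidate points also appear in parametric integer programming [11], where they come from the flatness theorem.

## 2 Notation and preliminary results

### 2.1 Notation and definitions

We write $A_j$ for the $j$-th row of $A$, $e_k$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. We discard zero rows, divide each remaining constraint by the gcd of its row, and round its right-hand side down. So we assume throughout that *the rows of $A$ are primitive and $b\in\mathbf Z^m$*.

A *basis* is a set $\sigma$ of $n$ row indices such that the submatrix $A_\sigma$ is nonsingular. We put $x(\sigma):=A_\sigma^{-1}b_\sigma$. When $\sigma$ is fixed, we identify it with $\{1,\dots,n\}$ in increasing order.

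The *integer hull* is the convex hull of $\Omega(b)\cap\mathbf Z^n$. If nonempty, it is a pointed polyhedron [21, Chapter 16], so a finite $p^*$ is attained at one of its vertices. Let $x$ be such a vertex, with slack vector $s:=b-Ax\in\mathbf N^m$. Then

$$u\in\mathbf Z^n\ \text{ and }\ |A_ju|<s_j+1\ \text{ for all }j\quad\Longrightarrow\quad u=0,\tag{2.1}$$

because both $x+u$ and $x-u$ are feasible.

### 2.2 The dual form of Barvinok's formula

A *Barvinok tree* for a basis $\sigma$ is a finite rooted tree whose nodes are nonsingular integer $n\times n$ matrices. The root is $A_\sigma$ and the leaves are unimodular. Each internal node $H$ comes with an integer row vector

$$w=\sum_{k=1}^n\alpha_kH_k,\tag{2.2}$$

where at least two $\alpha_k$ are nonzero and at least one is positive. Its children are the matrices $H^{(k)}$, for $\alpha_k\neq0$, obtained by replacing the row $H_k$ with $w$.

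Barvinok's algorithm takes $w$ primitive with all $|\alpha_k|<1$. Since the rows are primitive, two of the $\alpha_k$ are then nonzero. Our results hold for any rule of choosing $w$. The leaves are indexed by a set $I_\sigma$, and the tree does not depend on $b$ or $c$.

Next choose $\hat b\in\mathbf Q^m$ with $b_j<\hat b_j<b_j+1$ for all $j$. Then $\Omega(\hat b)$ and $\Omega(b)$ have the same integer points. We assume that $\Omega(\hat b)\ne\emptyset$, since otherwise $\mathbf P$ is infeasible. Triangulating the normal cones at the vertices of $\Omega(\hat b)$ with rows of $A$ gives a set $\Delta$ of bases with two properties:

- **(D1)** $A_\sigma^{-1}\hat b_\sigma\in\Omega(\hat b)$ for every $\sigma\in\Delta$.
- **(D2)** The cones generated by the rows of $A_\sigma$, $\sigma\in\Delta$, cover the cone generated by all rows of $A$.

Let $I$ be the disjoint union of the $I_\sigma$, $\sigma\in\Delta$. For $i\in I_\sigma$, with leaf matrix $H$, put

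$$a_i:=H^{-1}\lfloor Hx(\sigma)\rfloor,\qquad b_{ik}:=-H^{-1}e_k.\tag{2.3}$$

Brion's theorem [8] and the duality argument of [5] give (1.2), where $\epsilon_i$ is the product of the signs of the $\alpha_k$ along the path to the leaf. Note that $|I|$ counts the terms before any simplification.

Two choices of $\hat b$ are of interest.

- If $\Omega(b)$ has an interior point $x_0$, taken rational, let $\hat b=b+\varepsilon(b-Ax_0)$ with $\varepsilon>0$ small. Then $\Omega(\hat b)$ is homothetic to $\Omega(b)$, and we obtain the usual formula of $\Omega(b)$.
- If $\hat b=b+\frac12\mathbf 1$, we call the formula *centered*. Its set $\Delta$, and hence its length, may differ from that of the usual formula.

Shifts that preserve the integer points were used by Köppe [15] for another purpose.

### 2.3 Three volume inequalities

Let $K\subset\mathbf R^d$ be a convex body containing $0$. Let $F$ be a subspace of dimension $r$, and let $K|F$ be the orthogonal projection of $K$ on $F$. Rogers and Shephard [20] proved that

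$$\operatorname{vol}_r(K|F)\,\operatorname{vol}_{d-r}(K\cap F^\perp)\le\binom dr\operatorname{vol}_d(K),\tag{2.4}$$

$$\operatorname{vol}_d\big(\operatorname{conv}(K\cup-K)\big)\le2^d\operatorname{vol}_d(K).\tag{2.5}$$

If $K=-K$ and $K^\circ$ is the polar body, then by Kuperberg [16, Corollary 1.6],

$$\operatorname{vol}_d(K)\,\operatorname{vol}_d(K^\circ)\ge\pi^d/d!.\tag{2.6}$$

## 3 Solving P by inspection of Barvinok's formula

Define the *height* of $\mu\in\mathbf Z^n$ by

$$h(\mu):=\prod_{k=1}^n\max\{1,\ \mu_k,\ -1-\mu_k\}.\tag{3.1}$$

The points $v_i$ in (1.3) have the form $a_i+\sum_k\mu_kb_{ik}$ with $\mu\in\{-1,0\}^n$, hence with $h(\mu)=1$. We allow larger heights. Let

$$\kappa:=\begin{cases}\min\{n,\lfloor9\log_2|I|\rfloor\}&\text{if the formula is centered,}\\ n&\text{otherwise,}\end{cases}$$

and define

$$U:=\{\mu\in\mathbf Z^n\ |\ |\operatorname{supp}\mu|\le\kappa,\quad h(\mu)\le(4/3)^\kappa|I|\},\tag{3.2}$$

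$$X:=\Big\{a_i+\sum_{k=1}^n\mu_kb_{ik}\ \Big|\ i\in I,\ \mu\in U\Big\}.\tag{3.3}$$

**Theorem 3.1.** *Let $A$ have rank $n$, and let (1.2) be obtained as in §2.2.*

(a) *Every vertex of the integer hull belongs to $X$. Hence $\mathbf P$ is feasible if and only if $X\cap\Omega(b)\neq\emptyset$, and for every $c\in\mathbf R^n$ with $p^*$ finite,*

$$p^*=\max\{c'x\,|\,x\in X,\ Ax\le b\}.\tag{3.4}$$

(b) *We have $|X|\le|I|\,|U|\le16^n|I|^3$. If the formula is centered, then also*

$$|I|\,|U|\le|I|^{\,30+9\log_2(n+1)}.\tag{3.5}$$

The proof uses three lemmas. The first selects a leaf in a given tree, and the second selects the tree. The third will limit the number of nonzero slacks.

Fix a vertex $x$ of the integer hull. Put $s:=b-Ax$ and $q:=\hat b-Ax$, so that $s_j<q_j<s_j+1$ for all $j$. Given a basis $\sigma$, call a nonempty set $R\subseteq\sigma$ *admissible* if $s_k=0$ for all $k\in\sigma\setminus R$. For such a set, let $r:=|R|$ and

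$$\begin{aligned}E&:=\{u\in\mathbf R^n\,|\,A_ku=0,\ k\in\sigma\setminus R\},\\ B&:=\{u\in E\,|\ |A_ku|\le q_k/2,\ k\in R\},\\ D&:=\{u\in E\,|\ |A_ju|\le q_j/2,\ j=1,\dots,m\}.\end{aligned}$$

Thus $D\subseteq B$ are convex bodies in the $r$-dimensional space $E$. Let $\delta:=\operatorname{vol}(D)/\operatorname{vol}(B)$. By (2.1),

$$\text{no two distinct points of }D\text{ differ by an integer vector.}\tag{3.6}$$

**Lemma 3.2.** *For every basis $\sigma$ and every admissible $R$, there are $i\in I_\sigma$ and $\mu\in\mathbf Z^n$ with*

$$x=a_i+\sum_k\mu_kb_{ik},\qquad\operatorname{supp}\mu\subseteq R,\qquad h(\mu)\le|I_\sigma|/\delta.$$

*Proof.* Normalize the volume on $E$ so that the lattice $E\cap\mathbf Z^n$ has covolume $1$. For a row vector $g$, let $\|g\|:=2\max_{u\in B}|gu|$. This is a seminorm, and $\|g\|=0$ only if $g$ vanishes on $E$.

Call a node $H$ *adapted* if $H_k$ vanishes on $E$ for all $k\notin R$. Since $H$ is nonsingular, the rows $H_k$, $k\in R$, are then coordinates on $E$. Put

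$$V(H):=\operatorname{vol}\{u\in E\,|\ |H_ku|\le\|H_k\|/2,\ k\in R\}.$$

The root is adapted, and $V(A_\sigma)=\operatorname{vol}(B)$.

Let $H$ be an adapted internal node, with $w$ as in (2.2). If $\alpha_k=0$ for all $k\in R$, then $w$ vanishes on $E$, and every child is adapted with the same value of $V$. Otherwise, each child $H^{(k)}$ with $k\in R$ is adapted. On $E$ we have $w=\sum_{j\in R}\alpha_jH_j$, so passing to this child multiplies the determinant of the coordinates by $\alpha_k$. Therefore

$$\sum_{k\in R,\ \alpha_k\ne0}\frac1{V(H^{(k)})}=\frac1{V(H)}\sum_{k\in R}\frac{|\alpha_k|\,\|H_k\|}{\|w\|}\ge\frac1{V(H)},$$

by the triangle inequality. By induction, the sum of $1/V$ over the adapted leaves is at least $1/\operatorname{vol}(B)$. Hence some adapted leaf $H$, with index $i$, satisfies $V(H)\le|I_\sigma|\operatorname{vol}(B)$.

This leaf is unimodular, and $E=\{u\,|\,H_ku=0,\ k\notin R\}$ by comparison of dimensions. So the coordinates $(H_ku)_{k\in R}$ identify $E\cap\mathbf Z^n$ with $\mathbf Z^R$, and $V(H)=\prod_{k\in R}\|H_k\|$.

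In these coordinates, $D$ lies in a box with sides $\|H_k\|$. By (3.6), reduction modulo $\mathbf Z^R$ is injective on $D$. Thus $\operatorname{vol}(D)\le\prod_{k\in R}\min\{1,\|H_k\|\}$, and

$$\prod_{k\in R}\max\{1,\|H_k\|\}=\frac{V(H)}{\prod_{k\in R}\min\{1,\|H_k\|\}}\le\frac{|I_\sigma|}{\delta}.\tag{3.7}$$

Finally, let $y:=x(\sigma)-x$ and $\mu:=\lfloor Hy\rfloor$. As $Hx$ is integral, (2.3) gives $x=a_i+\sum_k\mu_kb_{ik}$. Since $A_\sigma y=s_\sigma$, we have $y/2\in B$. Hence $\mu_k=0$ for $k\notin R$, while for $k\in R$,

$$\max\{\mu_k,-1-\mu_k\}\le|H_ky|\le\|H_k\|.$$

The bound on $h(\mu)$ now follows from (3.7). $\square$

**Lemma 3.3.** *There is a basis $\sigma\in\Delta$ such that, for every admissible $R\subseteq\sigma$,*

$$\delta\ge(\pi/4)^r\,|I_\sigma|/|I|.$$

*Proof.* In the space of row vectors, let

$$C:=\operatorname{conv}\big(\{0\}\cup\{A_j/q_j\,|\,1\le j\le m\}\big),\qquad C_\sigma:=\operatorname{conv}\big(\{0\}\cup\{A_k/q_k\,|\,k\in\sigma\}\big).$$

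We first show that the simplices $C_\sigma$, $\sigma\in\Delta$, cover $C$. By (D2), any $g\in C$ equals $\sum_{k\in\sigma}\lambda_kA_k/q_k$ for some $\sigma\in\Delta$ and $\lambda\ge0$. By (D1), the vector $u:=A_\sigma^{-1}q_\sigma$ satisfies $Au\le q$. Hence $\sum_k\lambda_k=gu\le1$, that is, $g\in C_\sigma$.

Since $\sum_{\sigma\in\Delta}|I_\sigma|=|I|$, some $\sigma\in\Delta$ therefore satisfies

$$\omega:=\operatorname{vol}(C_\sigma)/\operatorname{vol}(C)\ge|I_\sigma|/|I|.$$

The ratios $\omega$ and $\delta$ are invariant under linear changes of variables. So we may assume that the vectors $A_k/q_k$, $k\in\sigma$, are the unit vectors. Then $E=\mathbf R^R$, the box $B$ is a cube of volume $1$, and $\operatorname{vol}(C)=1/(n!\,\omega)$.

Let $K$ be the projection of $C$ on $\mathbf R^R$. The section of $C$ by $\mathbf R^{\sigma\setminus R}$ contains a simplex of volume $1/(n-r)!$. By (2.4), $\operatorname{vol}(K)\le1/(r!\,\omega)$; for $r=n$ this is an identity. By (2.5), the body $\tilde K:=\operatorname{conv}(K\cup-K)$ has volume at most $2^r/(r!\,\omega)$.

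The polar of $\tilde K$ in $E$ is $2D$. Thus (2.6) gives

$$\delta=2^{-r}\operatorname{vol}(2D)\ge2^{-r}\cdot\frac{\pi^r}{r!}\cdot\frac{r!\,\omega}{2^r}=(\pi/4)^r\omega.\qquad\square$$

For a nonsingular integer matrix $H$, let $\nu(H)$ be the number of classes modulo $H\mathbf Z^n$ that meet $\{0,1\}^n$. In other words, $\nu(H)$ counts the distinct subset sums of the generators $e_1,\dots,e_n$ of the group $\mathbf Z^n/H\mathbf Z^n$.

**Lemma 3.4.** *For every basis $\sigma$, $\nu(A_\sigma)\le|I_\sigma|^2$.*

*Proof.* At a leaf, $\nu=1$. It therefore suffices to prove, at each internal node $H$, that

$$\sqrt\nu\le\sum_k\sqrt{\nu_k},\qquad\text{where }\nu:=\nu(H),\quad\nu_k:=\nu(H^{(k)}).\tag{3.8}$$

Here and below, $k$ ranges over the indices with $\alpha_k\ne0$. Let $p_k:=|\alpha_k|/\sum_j|\alpha_j|$. These numbers sum to $1$, and each is less than $1$.

For $t\in\{0,1\}^n$, let $t^{(k)}$ be $t$ with its $k$-th entry set to zero, and put $\phi(t):=\alpha't/\alpha_k$. Suppose that $t^{(k)}-\tilde t^{(k)}=H^{(k)}u$ with $u\in\mathbf Z^n$. Then $wu=0$, and $H_ju=t_j-\tilde t_j$ for $j\ne k$. So

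$$t-\tilde t-Hu=\theta e_k\quad\text{for some }\theta\in\mathbf Z.$$

Multiplying by $\alpha'$ gives $\theta=\phi(t)-\phi(\tilde t)$. Thus, once the class of $t^{(k)}$ modulo $H^{(k)}\mathbf Z^n$ is fixed, the values of $\phi$ differ by integers, and $\phi(t)$ determines the class of $t$ modulo $H\mathbf Z^n$. As $\phi$ takes its values in an interval of length $1/p_k$,

$$\nu\le(1+\lfloor1/p_k\rfloor)\,\nu_k.\tag{3.9}$$

If all $p_k\le1/2$, then $1+1/p_k\le1/p_k^2$. Hence $\sqrt{\nu_k}\ge p_k\sqrt\nu$, and summing gives (3.8).

Otherwise $p_l>1/2$ for some $l$. Then (3.9) gives $\nu\le2\nu_l$, so $\sqrt{\nu_l}\ge\frac12\sqrt\nu$. For $k\ne l$, put $\lambda_k:=p_k/(1-p_l)$; these numbers sum to $1$. If we also fix $t_l\in\{0,1\}$ in the argument above, the interval has length $1/\lambda_k$. Therefore

$$\nu\le2(1+1/\lambda_k)\,\nu_k\le4\nu_k/\lambda_k^2.$$

So $\sum_{k\neq l}\sqrt{\nu_k}\ge\frac12\sqrt\nu$, and (3.8) follows again. $\square$

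*Proof of Theorem 3.1.* (a) Let $\sigma$ be given by Lemma 3.3. By Lemma 3.2, for every admissible $R$ there are $i\in I_\sigma$ and $\mu\in\mathbf Z^n$ such that

$$x=a_i+\sum_k\mu_kb_{ik},\qquad\operatorname{supp}\mu\subseteq R,\qquad h(\mu)\le(4/\pi)^{r}|I|\le(4/3)^r|I|.\tag{3.10}$$

If the formula is not centered, take $R=\sigma$. Then $\mu\in U$ and $x\in X$.

If the formula is centered, take $R:=\{k\in\sigma\,|\,s_k>0\}$. If $R$ is empty, then $x=x(\sigma)=a_i$ for every $i\in I_\sigma$, and (3.10) holds with $\mu=0$. It remains to prove, for nonempty $R$, that

$$r\le9\log_2|I|.\tag{3.11}$$

Use the coordinates $\xi_k:=A_ku+q_k/2$, $k\in R$, on $E$. As $q_k=s_k+\frac12$, the box $B$ becomes $\prod_{k\in R}[0,s_k+\frac12]$. Let

$$Y_k:=[0,s_k+\tfrac12]\cap\bigcup_{l\in\mathbf N}[2l,2l+1),\qquad Y:=\prod_{k\in R}Y_k.$$

Then $Y_k$ has length $(s_k+1)/2$, and $B\subseteq Y+\{0,1\}^R$.

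Fix $\xi\in Y$, and consider the vectors $t\in\{0,1\}^R$ with $\xi+t\in D$. Extended by zeros, they are pairwise incongruent modulo $A_\sigma\mathbf Z^n$, by (3.6). So there are at most $\nu(A_\sigma)$ of them. Integrating over $\xi$ gives $\operatorname{vol}(D)\le\nu(A_\sigma)\operatorname{vol}(Y)$. By Lemma 3.4, and since $s_k\ge1$ on $R$,

$$\delta\le|I_\sigma|^2\prod_{k\in R}\frac{s_k+1}{2s_k+1}\le(2/3)^r|I_\sigma|^2.$$

Comparison with Lemma 3.3 yields $(3\pi/8)^r\le|I_\sigma|\,|I|\le|I|^2$. As $(3\pi/8)^9>4$, this proves (3.11). Hence $r\le\kappa$ and $x\in X$. The other assertions of (a) follow from §2.1.

(b) We have

$$\sum_{l\in\mathbf Z\setminus\{0\}}\max\{1,l,-1-l\}^{-2}=1+\pi^2/3<9/2.$$

If $h(\mu)\le T$, then $1\le T^2/h(\mu)^2$. Summing this inequality shows that, for any set $S$ of indices,

$$\big|\{\mu\in\mathbf Z^n\,|\,\operatorname{supp}\mu=S,\ h(\mu)\le T\}\big|\le(9/2)^{|S|}\,T^2.\tag{3.12}$$

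With $T=(4/3)^\kappa|I|$, we get $|U|\le8^\kappa|I|^2\sum_{j\le\kappa}\binom nj$. The last sum is at most $2^n$, which gives the first bound. It is also at most $(n+1)^\kappa$, which gives (3.5) when $\kappa\le9\log_2|I|$. $\square$

The set $U$ is stable under moving a coordinate toward zero, so it can be listed by backtracking. Each point of $X$ is then formed and tested with $O(mn)$ arithmetic operations. Hence the number of operations in (3.4) is bounded in terms of $m$, $n$ and $|I|$ alone. It does not depend on the gap $\rho^*-p^*$, and no further decomposition is computed.

Since $X$ does not depend on $c$, one list serves all objectives, including those with $c'b_{ik}=0$. When $\Omega(b)$ is bounded, it also serves to maximize any convex function over the feasible set.

## 4 Gomory relaxations in variable dimension

With a basis $\sigma$ is associated the *Gomory relaxation*

$$\mathbf G_\sigma\to\quad\max\{c'x\,|\,A_\sigma x\le b_\sigma;\quad x\in\mathbf Z^n\},\tag{4.1}$$

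whose integer hull is the *corner polyhedron*. For a program in equality form, one drops the sign constraints on the basic variables and parametrizes the integer solutions of the equations; this again gives a program of the form (4.1). Barvinok's formula for $\mathbf G_\sigma$ consists of the terms indexed by $I_\sigma$.

The classical dynamic programming method for $\mathbf G_\sigma$ runs over a group of order $|\det A_\sigma|$; see [12] and [21, §24.2]. Lasserre [17, §4] proposed Barvinok's formula as an alternative, for fixed $n$ and under the non-cancellation condition. We now show that, once the formula is known, neither restriction is needed.

Suppose that a Barvinok tree is given for *every* basis of $A$, feasible or not, and let

$$M:=\sum_{\sigma\text{ basis of }A}|I_\sigma|.$$

Let $c\in\mathbf Q^n$, and let $\mathcal L$ bound the bit size of $(A,b,c)$ and of each leaf matrix.

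**Theorem 4.1.** *Let $A$ have rank $n$, with $n$ part of the input.*

(a) *Given the trees of all bases, $\mathbf P$ can be solved in time polynomial in $M$ and $\mathcal L$.*

(b) *Given the tree of $\sigma$ alone, $\mathbf G_\sigma$ can be solved in time polynomial in $|I_\sigma|$ and $\mathcal L$. Moreover, let $x$ be a vertex of the corner polyhedron, and let $R$ be the support of $b_\sigma-A_\sigma x$. Then $x=a_i+\sum_{k\in R}\mu_kb_{ik}$ for some $i\in I_\sigma$ and some $\mu\in\mathbf Z^n$ supported in $R$, with*

$$h(\mu)\le|I_\sigma|\qquad\text{and}\qquad|R|\le2\log_2|I_\sigma|.\tag{4.2}$$

The bound (3.5) fails to be polynomial only because all supports of size at most $\kappa$ are tried. For a given $c$, we shall find the right support by dynamic programming.

Fix a basis $\sigma$. For $t,\tilde t\in\{0,1\}^\sigma$, write $t\sim\tilde t$ if

$$t-\tilde t=A_\sigma u\quad\text{for some }u\in\mathbf Z^n\text{ with }A_ju=0\text{ for all }j\notin\sigma.\tag{4.3}$$

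This is an equivalence relation, and it can be tested in polynomial time.

**Lemma 4.2.** *The relation $\sim$ has at most $M^3$ classes.*

*Proof.* Let $J$ index a maximal linearly independent set of rows outside $\sigma$, and put $d:=|J|$. If $d=0$, the claim follows from Lemma 3.4. Otherwise, let $W:=A_JA_\sigma^{-1}$, a matrix of rank $d$. Every subset of $J$ can be completed to a basis with elements of $\sigma$, and these bases are distinct. So $2^d\le M$.

For $t\in\{0,1\}^\sigma$, consider the linear program

$$\max\{\gamma'\tau\,|\,W\tau=Wt;\quad\tau\in[0,1]^\sigma\}.$$

Here $\gamma$ is fixed and generic, so that every nonbasic variable has nonzero reduced cost for every column basis of $W$. Choose an optimal column basis $\beta\subseteq\sigma$, with $|\beta|=d$, and let $\tau$ be the corresponding optimal solution. Each entry of $\tau$ outside $\beta$ is $0$ or $1$ according to the sign of its reduced cost. These entries therefore depend only on $\beta$.

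The set $\sigma_\beta:=(\sigma\setminus\beta)\cup J$ is a basis of $A$. Let $t^\beta\in\{0,1\}^{\sigma_\beta}$ agree with $t$ on $\sigma\setminus\beta$ and vanish on $J$. Label $t$ by $\beta$ together with the class of $t^\beta$ modulo $A_{\sigma_\beta}\mathbf Z^n$. By Lemma 3.4, there are at most $\sum_\beta|I_{\sigma_\beta}|^2\le M^2$ labels.

Suppose that $t$ and $\tilde t$ have the same label, with optimal solutions $\tau$ and $\tilde\tau$. Define $u\in\mathbf R^n$ by

$$A_\sigma u=(t-\tau)-(\tilde t-\tilde\tau).$$

Then $A_Ju=0$, and $A_ku=t_k-\tilde t_k$ for $k\in\sigma\setminus\beta$. So $A_{\sigma_\beta}u=t^\beta-\tilde t^\beta$, and equality of the labels gives $u\in\mathbf Z^n$.

It follows that $\tau-\tilde\tau$ is integral. As $\tau$ and $\tilde\tau$ lie in $[0,1]^\sigma$ and agree outside $\beta$, at most $2^d\le M$ vectors $\tau$ occur for each label. If also $\tau=\tilde\tau$, then (4.3) holds, since the rows in $J$ span all rows outside $\sigma$. Hence there are at most $M^3$ classes. $\square$

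*Proof of Theorem 4.1.* (a) For each basis $\sigma$, say that $\tilde t$ is *better* than $t$ if $(c'A_\sigma^{-1}\tilde t,\tilde t)$ is lexicographically smaller than $(c'A_\sigma^{-1}t,t)$. Start from $\mathcal T_0:=\{0\}$. For $k=1,\dots,n$, form $\mathcal T_{k-1}\cup(\mathcal T_{k-1}+e_k)$, and let $\mathcal T_k$ retain the best of these vectors in each class of $\sim$. By Lemma 4.2, $|\mathcal T_k|\le M^3$, so this takes polynomial time.

Next consider each $t\in\mathcal T_n$ with $r:=|\operatorname{supp}t|\le9\log_2M$, and list the points

$$a_i+\sum_k\mu_kb_{ik},\qquad i\in I_\sigma,\quad\operatorname{supp}\mu\subseteq\operatorname{supp}t,\quad h(\mu)\le(4/3)^rM.\tag{4.4}$$

By (3.12), each pair $(i,t)$ contributes at most $(11/2)^r(16/9)^rM^2\le10^rM^2$ points. Over all bases, the list has at most $M^6\,10^{9\log_2M}\le M^{36}$ points. We return the best feasible one, if there is any.

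Suppose that $p^*$ is finite. Let $x$ be the optimal solution whose slack vector $s$ is lexicographically smallest. Since $A$ has rank $n$, this point is a vertex of the integer hull. Apply the proof of Theorem 3.1 to the centered formula, for which $|I|\le M$. It gives a basis $\sigma$ satisfying (3.10) and (3.11), with $R=\{k\in\sigma\,|\,s_k>0\}$.

We claim that every $t\in\{0,1\}^\sigma$ supported in $R$ is the best vector of its class. Otherwise, let $\tilde t\sim t$ be better, with $u$ as in (4.3). The slack vector of $x+u$ is $s-t+\tilde t\ge0$, where $t$ and $\tilde t$ are extended by zeros. Either $c'u>0$, or $c'u=0$ and this slack vector is lexicographically smaller than $s$. Both cases contradict the choice of $x$.

By induction on $k$, the indicator vector of $R\cap\{1,\dots,k\}$ therefore belongs to $\mathcal T_k$. Thus the indicator vector of $R$ belongs to $\mathcal T_n$, and $x$ appears in (4.4).

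Running the procedure with $c=0$ decides feasibility. A feasible $\mathbf P$ is unbounded exactly when its linear relaxation is unbounded [21, Chapter 16]. This proves (a).

(b) Apply (a) to the matrix $A_\sigma$, which has a single basis, so that $M=|I_\sigma|$.

Assertion (4.2) is clear if $R$ is empty. Otherwise, for this matrix we have $D=B$ and $\delta=1$, so Lemma 3.2 gives $h(\mu)\le|I_\sigma|$. By (2.1), the $0$–$1$ vectors supported in $R$ are pairwise incongruent modulo $A_\sigma\mathbf Z^n$. Hence $2^{|R|}\le\nu(A_\sigma)\le|I_\sigma|^2$ by Lemma 3.4. $\square$

Inequality (4.2) is an analogue of Gomory's inequality $\prod_k(1+s_k)\le|\det A_\sigma|$ [12], with the order of the group replaced by the length of Barvinok's formula. A tree of depth $d$ has at most $n^d$ leaves, however large the determinant. So trees of bounded depth give Gomory relaxations that are solvable in polynomial time in variable dimension. For small determinants, where trees of depth at most $\log_2|\det A_\sigma|$ are available [13], dynamic programming over the group may remain faster.

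The bound on $|R|$ in (4.2) is best possible up to the factor $2$. Take $d$ independent copies of the system $x_1+x_2\le1$, $x_1-x_2\le0$. Splitting each copy with $w=(1,0)$ gives $|I_\sigma|=2^d$. In each copy the two slacks have an odd sum, so every feasible point has at least $d$ nonzero slacks.

Finally, suppose that $m=n+1$ and $\Omega(b)$ is a simplex, as for a knapsack problem. Then every basis belongs to $\Delta$, so $M=|I|$, and Theorem 4.1(a) solves $\mathbf P$ in time polynomial in the size of (1.2). For a general polyhedron, $M$ can be much larger than $|I|$. We do not know whether the quasi-polynomial running time given by (3.5) can then be made polynomial.
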